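# On the Exact Asymptotic Error in Approximating an Integral from a Random Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the integral of a function from its values at $n$ independent random points. For uniform points on $[0,1]$ and a square integrable $s$-th derivative, we give an explicit unbiased rule that is asymptotically normal at rate $n^{s+1/2}$. For $s=3$ its limiting variance is $7/12$ of that found by Einmahl and van Zuijlen for Simpson's rule. Our main result identifies the best possible constant. For balls in $W^s_\infty$ on a bounded Lipschitz domain in $\mathbb R^d$, and a known continuous design density bounded away from zero, $n^{1+2s/d}$ times the minimax mean squared error over all estimators converges. The limit is given by a variational formula involving a Poisson process, and it also yields a Gaussian lower bound for the tails of the error.

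**Key words:** Numerical Integration, Random Design, Minimax Constant, Poisson Process.

**AMS subject classifications:** 60F05, 62C20, 62G05, 65C05, 65D30.

## 1. Introduction and Main Results

Let $X_1,\dots,X_n$ be independent and uniform on $(0,1)$, and let a smooth function $f$ be known only through the pairs $(X_i,f(X_i))$. We wish to recover $I(f)=\int f$. Einmahl and van Zuijlen [3] added the values $f(0)$ and $f(1)$ and applied the non-equidistant Simpson rule to the ordered sample. Their main theorem says that if $f^{(5)}$ is bounded, the resulting estimator $S_n$ satisfies, along odd $n$,

$$n^{7/2}(S_n-I(f))\xrightarrow{d}\Big(\frac{35}{3}\int_0^1(f''')^2\Big)^{1/2}Z. \tag{1}$$

Here and below $Z$ is standard normal.

The best rate in such problems is now known. With $s$ derivatives in dimension $d$ it is $n^{s/d+1/2}$ (Bakhvalov [1]), and independent uniform points attain it (Krieg, Novak and Sonnleitner [7]). We ask what should take the place of the constant $35/3$.

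We begin with an explicit rule. Fix an integer $s\ge1$. For $k\geq s$, let $f_k(x)$ be the value at $x$ of the polynomial of degree less than $s$ that interpolates $f$ at the $s$ points of $X_1,\dots,X_k$ nearest to $x$. The function $f_k$ is piecewise polynomial, so its integral is known. For $n>s$ put

$$I_n=\sum_{k=s}^{n-1}w_k\Big\{\int_0^1f_k+f(X_{k+1})-f_k(X_{k+1})\Big\},\qquad w_k=\frac{k^{2s}}{\sum_{j=s}^{n-1}j^{2s}},$$

and

$$c_s=\frac{(2s+1)\,(3s)!}{12^s\,(s!)^3}.$$

**Theorem 1:** *If $f^{(s-1)}$ is absolutely continuous and $f^{(s)}\in L^2(0,1)$, then $\mathbb EI_n=I(f)$ and*

$$n^{s+1/2}(I_n-I(f))\xrightarrow{d}\Big(c_s\int_0^1(f^{(s)})^2\Big)^{1/2}Z. \tag{2}$$

*Moreover,*

$$\limsup_{n\to\infty}\ n^{2s+1}\sup_{|f^{(s)}|\le1}\mathbb E(I_n-I(f))^2\le c_s. \tag{3}$$

Since $c_3=\frac{245}{36}=\frac7{12}\cdot\frac{35}3$, this improves both the hypothesis and the variance in (1). Under the hypothesis of (1) we may also take $s=5$ and obtain the rate $n^{11/2}$. As this shows, a single smooth $f$ has no best variance, so the question of the best constant must be posed for a class of functions. We answer it in every dimension.

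Let $s,d\ge1$ be integers and set

$$q=1+2s/d.$$

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and $I(f)=\int_\Omega f$. The $X_i$ are now independent with a known density $g$ that is continuous and positive on $\overline\Omega$. Write $\nabla^sf=(\partial^\alpha f)_{|\alpha|=s}$. We give such vectors the maximum norm $|\cdot|$, with closed unit ball $B$. For a set, $|\cdot|$ denotes volume. Put $\|f\|_{s-1}=\max_{|\alpha|<s}\sup|\partial^\alpha f|$. For fixed $0<M<\infty$, define

$$\mathcal F=\{f\in W^s_\infty(\Omega):\ |\nabla^sf|\le1\text{ a.e.},\ \|f\|_{s-1}\le M\},\qquad R_n=\inf_{T_n}\sup_{f\in\mathcal F}\mathbb E(T_n-I(f))^2.$$

The infimum is over all measurable functions of the observations, linear or not. By Jensen's inequality, allowing auxiliary randomization does not change it. For $M=1$, $\mathcal F$ is the usual unit ball of $W^s_\infty(\Omega)$.

The constant comes from a problem in which $n$, $\Omega$, $g$ and $M$ do not appear. All cubes are open and parallel to the axes. For a cube $Q$ and $a\in B$, let

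$$\mathcal H(a,Q)=\{h\in W^s_\infty(\mathbb R^d):\ h=0\text{ outside }Q,\ \ a+\nabla^sh\in B\text{ a.e.}\}.$$

This set is compact in the supremum norm. Let $H$ be a random element of it, $\eta$ an independent Poisson process of unit intensity on $Q$, and $D=\{(x,H(x)):x\in\eta\}$. Define

$$\rho(H)=\mathbb E\operatorname{Var}\Big(\int H\,\Big|\,D\Big),\qquad V(a)=\sup_{Q,H}\frac{\rho(H)}{|Q|},\qquad \kappa_{s,d}^2=\sup_{a\in B}V(a), \tag{4}$$

and

$$\sigma^2(f)=\int_\Omega\frac{V(\nabla^sf(x))}{g(x)^q}\,dx,\qquad \Sigma^2=\sup_{f\in\mathcal F}\sigma^2(f).$$

Our main result is as follows.

**Theorem 2:** *Under the above assumptions, $0<\Sigma<\infty$ and the following hold.*

*(a) We have*

$$\lim_{n\to\infty}n^{1+2s/d}R_n=\Sigma^2.$$

*(b) For every sequence of estimators $T_n$ and every $t>0$,*

$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F}\mathbb P\big(n^{s/d+1/2}|T_n-I(f)|>t\big)\ge\mathbb P(\Sigma|Z|>t).$$

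*(c) Suppose that $d=1$, or that $s=1$, or that $\Omega$ lies in an $\ell^1$-ball of radius $r$ and $M\ge\max_{1\le k\le s}r^k/k!$. Then*

$$\Sigma^2=\kappa_{s,d}^2\int_\Omega g^{-q}.$$

*For uniform points this equals $\kappa_{s,d}^2|\Omega|^{2+2s/d}$, whatever the shape of $\Omega$.*

*(d) Let $f_0\in\mathcal F$ satisfy $|\nabla^sf_0|<1$ a.e., and let $R_n(f_0,\delta)$ be the minimax risk over $\{f\in\mathcal F:\|f-f_0\|_{s-1}\le\delta\}$. Then $\liminf_n n^qR_n(f_0,\delta)$ and $\limsup_n n^qR_n(f_0,\delta)$ both tend to $\sigma^2(f_0)$ as $\delta\downarrow0$.*

**Remark 1:** Take $\Omega=(0,1)$, $s=3$ and $M=1$. For a smooth design density, the variance in (1) becomes $\frac{35}3\int(f''')^2g^{-7}$; see [3, Remark 1]. Part (d) identifies $\int V(f''')g^{-7}$ as its locally minimax counterpart. For uniform points, (a), (c) and (3) give

$$n^7R_n\to\kappa_{3,1}^2\le\frac{245}{36}.$$

Applying (1) and Fatou's lemma to $f(x)=x^3/6$, we see that the maximal risk of Simpson's rule is asymptotically at least $12/7$ times the optimum. Our lower bounds remain valid if $f$ is also observed on $\partial\Omega$. In all cases covered by (c), Jensen's inequality shows that the uniform density minimizes $\Sigma$.

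**Remark 2:** The closest earlier result is [7], which determines the error for independent uniform points up to constant factors, on $W^s_p$ for all $p$ when $s>d/p$. Its authors conjecture that the asymptotic constants of independent sampling exist and may depend on the domain only through its volume (Remark 6 of the arXiv version; see also [10]). They display the conjecture for $L_q$-approximation and the mean error. For integration on $W^s_\infty$ and the mean squared error, Theorem 2 proves existence on every bounded Lipschitz domain, and dependence on the volume alone in the cases listed in (c).

Stehr and Kiderlen [12] study the variance of Newton–Cotes rules with random nodes. Portier and Segers [11] prove central limit theorems for a growing number of control variates. Leluc et al. [9] attain the optimal rate for smoothness at most one with nearest neighbour control variates. These results concern particular rules. Our rule $I_n$ combines a higher order version of the control variate in [9] with the martingale device of adaptive Monte Carlo (see, e.g., [8]). Its rate is not new; the content of Theorem 1 is the limit law and the constant.

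**Remark 3:** The lower bound in Theorem 2 sharpens Bakhvalov's method of independent bumps. The main difficulty is the upper bound: when optimal estimators on many cubes are added, their biases may accumulate. Lemmas 3 and 4 show that the bias can be made as small as we like while the risk stays essentially below $V(a)|Q|$. The reason is that the supremum in (4) includes priors under which distant cubes are dependent. This step uses the van Trees argument [5] and is related to Zhang's information bounds for sums of random variables [14].

**Remark 4:** We have no closed form for $V$ or $\kappa_{s,d}$. The estimators attaining (a) come from a minimax theorem, and we do not claim that they are linear, easy to compute or asymptotically normal. In particular, (b) is only a lower bound.

## 2. Proofs

The letters $C$ and $c$ denote positive constants that depend at most on $s,d,\Omega,g,M$, unless indicated otherwise.

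**Proof of Theorem 1:** Put $e_k=f-f_k$ and $\xi_k=e_k(X_{k+1})-\int e_k$, so that $I_n-I(f)=\sum w_k\xi_k$. Let $z_1,\dots,z_s$ be the nodes used for $f_k(x)$, and let $r_k(x)=\max_i|x-z_i|$. The variable $r_k(x)$ is stochastically smaller than the $s$-th of $k$ uniform order statistics. Hence each moment of $kr_k(x)$ is bounded uniformly in $k$ and $x$.

Newton's formula gives

$$e_k(x)=f[x,z_1,\dots,z_s]\prod_{i=1}^s(x-z_i). \tag{5}$$

The divided difference equals $\frac1{s!}\int f^{(s)}K$, where the B-spline $K$ is a probability density on the interval spanned by $x,z_1,\dots,z_s$, bounded by $s$ divided by the length of that interval [2, Chapter IX]. Thus $K\le s/r_k(x)$, and

$$|e_k(x)|\le Cr_k(x)^sf^*(x),$$

where $f^*$ is the Hardy–Littlewood maximal function of $f^{(s)}1_{[0,1]}$. The maximal inequality yields $\mathbb E\int e_k^2\le Ck^{-2s}\int(f^{(s)})^2$. So the $\xi_k$ are square integrable martingale differences, $I_n$ is unbiased, and

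$$n^{2s+1}\mathbb E(I_n-I(f))^2\le C\int_0^1(f^{(s)})^2.$$

Since $I_n-I(f)$ is linear in $f$ and continuous functions are dense in $L^2$, this bound reduces (2) to the case $f\in C^s[0,1]$.

In that case each moment of $k^se_k(x)$ is bounded uniformly in $k$ and $x$. For distinct $x,y\in(0,1)$, the point processes $\{k(X_i-x)\}_{i\le k}$ and $\{k(X_i-y)\}_{i\le k}$ converge jointly to independent unit Poisson processes on $\mathbb R$. By (5),

$$k^s(e_k(x),e_k(y))\xrightarrow{d}\frac1{s!}\big(f^{(s)}(x)W,\ f^{(s)}(y)W'\big).$$

Here $W,W'$ are independent copies of $\pm\prod_{i=1}^s(\Gamma_i/2)$, where $\Gamma_1<\Gamma_2<\cdots$ are the arrival times of a unit Poisson process and the sign is fair and independent of them. We have $\mathbb EW=0$ and

$$\mathbb EW^2=4^{-s}\int_0^\infty\frac{(t^3/3)^{s-1}}{(s-1)!}\,t^2e^{-t}\,dt=\frac{(3s)!}{12^ss!}.$$

Computing first and second moments by Fubini's theorem and dominated convergence, we find that, in $L^2$,

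$$k^s\int e_k\to0,\qquad k^{2s}\int e_k^2\to v:=\frac{c_s}{2s+1}\int(f^{(s)})^2. \tag{6}$$

Therefore $k^{2s}\mathbb E(\xi_k^2\mid X_1,\dots,X_k)\to v$ in $L^1$. As $n^{2s+1}\sum w_k^2k^{-2s}\to2s+1$, Toeplitz's lemma gives

$$n^{2s+1}\sum_k w_k^2\,\mathbb E(\xi_k^2\mid X_1,\dots,X_k)\xrightarrow{p}(2s+1)v.$$

Also $n^{4s+2}\sum w_k^4\,\mathbb E\xi_k^4=O(1/n)$, which is Lyapunov's condition. The martingale central limit theorem [6, Corollary 3.1] now gives (2).

If $|f^{(s)}|\le1$, then by (5) $|e_k|$ is at most the corresponding quantity for the function $x^s/s!$. Since $\mathbb E\xi_k^2\le\mathbb E\int e_k^2$, (3) follows from (6) for that function. $\square$

For Theorem 2 we need five lemmas and the following scaling relation. Suppose $h\in\mathcal H(a,Q)$ is observed on a Poisson process of intensity $\lambda$. Then $\tilde h(y)=\lambda^{s/d}h(\lambda^{-1/d}y)$ lies in $\mathcal H(a,\tilde Q)$, where $|\tilde Q|=\lambda|Q|$, and is observed at unit intensity. Since $\int h=\lambda^{-1-s/d}\int\tilde h$,

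$$\text{a squared error }v|\tilde Q|\text{ for }\textstyle\int\tilde h\text{ corresponds to }v|Q|\lambda^{-q}\text{ for }\int h. \tag{7}$$

We also use that functions in $W^s_\infty(\Omega)$ have a bounded linear extension to $W^s_\infty(\mathbb R^d)$ [13, Chapter VI]. By the Arzelà–Ascoli theorem, $\mathcal F$ is then compact for $\|\cdot\|_{s-1}$. Consequently this norm and the supremum norm define uniformly equivalent metrics on $\mathcal F$.

The first lemma is a form of the known order-optimal construction; compare [1, 7].

**Lemma 1:** *Let $\eta_1,\eta_2$ be independent Poisson processes on $\Omega$ with constant intensity $\lambda>0$. Uniformly in $f\in\mathcal F$, the following hold.*

*(i) From the values of $f$ on $\eta_1$ one can construct $\hat f\in\mathcal F$ such that, for every $\delta>0$,*
$$\mathbb P(\|f-\hat f\|_{s-1}>\delta)\le C_\delta e^{-c_\delta\lambda}.$$

*(ii) For measurable $\omega:\Omega\to[0,1]$, the values of $f$ on $\eta_1$ and $\eta_2$ give an estimator of $\int\omega f$ with mean squared error at most $C\lambda^{-q}\int\omega$.*

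**Proof:** Fix a dense sequence in $\mathcal F$, and let $\hat f$ be its first member that is within $\lambda^{-s/d}$ of $f$ on $\eta_1$. Put $u=f-\hat f$. We claim that

$$\mathbb P(|u(x)|>Ct^s)\le Ce^{-c\lambda t^d},\qquad x\in\Omega,\ t>0. \tag{8}$$

There are $t_0,c_0>0$ such that, for $t\le t_0$, the part of $\Omega$ within distance $t$ of $x$ contains a cube $Q$ of side $c_0t$. The claim is trivial for $t\le\lambda^{-1/d}$. It is also trivial for $t>t_0$, because $|u|\le2M$.

For the remaining $t$, let $p$ be the Taylor polynomial of $u$ at $x$ of degree $s-1$. By the extension theorem, $|u-p|\le Ct^s$ on $Q$. Divide $Q$ into $L^d$ equal subcubes. By equivalence of norms on polynomials, $|p(x)|\le C\sup_Q|p|$, and for a suitable $L=L(s,d)$ the oscillation of $p$ on each subcube is at most $\frac12\sup_Q|p|$. So if $\eta_1$ meets every subcube,

$$|u(x)|=|p(x)|\le C\max_{\eta_1\cap Q}|p|\le C(\lambda^{-s/d}+t^s)\le Ct^s.$$

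Some subcube is missed with probability at most $L^d\exp(-\lambda(c_0t/L)^d)$. This proves (8).

Since $\mathcal F$ is equicontinuous, (8) at finitely many points gives (i) for the supremum norm, and hence for $\|\cdot\|_{s-1}$. For (ii), use

$$\int\omega\hat f+\lambda^{-1}\sum_{x\in\eta_2}\omega(x)u(x).$$

Its mean squared error is $\lambda^{-1}\int\omega^2\,\mathbb Eu^2$, and $\mathbb Eu(x)^2\le C\lambda^{-2s/d}$ by (8). $\square$

**Lemma 2:** *The function $V$ is even and bounded, and $V(0)>0$. It is continuous in the interior of $B$ and zero on the boundary, and hence Borel.*

**Proof:** Evenness follows on replacing $H$ by $-H$.

If $h\in\mathcal H(a,(0,1)^d)$, then $h/2$ belongs to the class $\mathcal F$ with $\Omega=(0,1)^d$ and $M=1$. Split a Poisson process of intensity $\lambda$ into two independent halves. Lemma 1(ii) then estimates $\int h$ with mean squared error at most $C\lambda^{-q}$, for every $\lambda>0$. A conditional mean minimizes the mean squared error, so (7) gives $V\le C$.

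Take $h\in\mathcal H(0,Q)$ with $\int h\ne0$, and let $H=\pm h$ with equal probabilities. Considering the event $\eta=\emptyset$ gives $\rho(H)\ge e^{-|Q|}(\int h)^2>0$.

Let $0<\delta<1$ and $|a'-a|\le\delta(1-|a|)$. Then $a'=(1-\delta)a+\delta b$ with $b\in B$, so $(1-\delta)\mathcal H(a,Q)\subset\mathcal H(a',Q)$ and $V(a')\ge(1-\delta)^2V(a)$. Interchanging $a$ and $a'$ gives continuity in the interior.

Finally, suppose $|a_\alpha|=1$ and $h\in\mathcal H(a,Q)$. Then $\partial^\alpha h$ has constant sign and integral zero, so it vanishes. As $h$ has compact support, $h=0$. $\square$

The next lemma strengthens the inequality $\rho(H)\le V(a)|Q|$ contained in (4).

**Lemma 3:** *Let $H$ be a random element of $\mathcal H(a,Q)$, let $D$ be its data at unit intensity, and put $Y=\int H$. For every square integrable $\psi=\psi(H)$ with mean zero,*

$$\rho(H)+2\,\mathbb E\big[(Y-\mathbb E(Y|D))\,\psi\big]-\mathbb E\big[\mathbb E(\psi|D)^2\big]\le V(a)|Q|. \tag{9}$$

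**Proof:** The left side is continuous in $\psi\in L^2$, so we may assume that $\psi$ is bounded. Note that $Y$ is bounded too. Put $S=\mathbb E(\psi|D)$ and $\beta=\mathbb E[(Y-\mathbb E(Y|D))\psi]$.

For small $|t|$, let $\mathbb P_t$ have density $1+t\psi$ with respect to $\mathbb P$. This changes only the law of $H$; the design is still an independent unit Poisson process. Under $\mathbb P_t$ the data have density $1+tS$ with respect to their original law, and

$$\mu_t(D):=\mathbb E_t(Y|D)=\frac{\mathbb E(Y|D)+t\,\mathbb E(Y\psi|D)}{1+tS},\qquad \partial_t\mu_t(D)=\frac{\operatorname{Cov}(Y,\psi|D)}{(1+tS)^2}.$$

The score $S/(1+tS)$ has $\mathbb P_t$-mean zero. By boundedness, as $t\to0$,

$$\mathbb E_t(Y-\mu_t)^2\to\rho(H),\qquad \mathbb E_t\,\partial_t\mu_t\to\beta,\qquad \mathbb E_t\Big(\frac S{1+tS}\Big)^2\to\mathbb ES^2. \tag{10}$$

Let $m=k^d$ with $k$ a large integer, and let $\Theta$ have density

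$$p(t)=m^{1/4}\cos^2(\pi m^{1/4}t/2),\qquad |t|\le m^{-1/4}.$$

Then $\int(p')^2/p=\pi^2m^{1/2}$. Given $\Theta=t$, let $(H_i,D_i,Y_i)$, $i\le m$, be independent copies of $(H,D,Y)$ under $\mathbb P_t$. Place translates of the $H_i$ on $m$ copies of $Q$ that tile a cube $Q^*$. Their sum $H^*$ is a random element of $\mathcal H(a,Q^*)$, and its data are equivalent to $(D_1,\dots,D_m)$. Put

$$\Delta=\mathbb E\Big(\sum_iY_i\,\Big|\,D_1,\dots,D_m\Big)-\sum_i\mu_\Theta(D_i).$$

Conditioning on $\Theta$ and the data, and using (10), we obtain

$$mV(a)|Q|\ge\rho(H^*)=m(\rho(H)+o(1))+\mathbb E\Delta^2. \tag{11}$$

The joint density of $(\Theta,D_1,\dots,D_m)$ is $p(t)\prod_i(1+tS(D_i))$. Let $U$ be its logarithmic derivative in $t$, evaluated at $\Theta$. The first term of $\Delta$ does not depend on $t$, and $p$ vanishes at the ends of its support. Integration by parts in $t$ therefore gives

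$$\mathbb E(\Delta U)=\mathbb E\sum_i\partial_t\mu_t(D_i)\big|_{t=\Theta}=m(\beta+o(1)).$$

Given $\Theta$, the scores are independent and centered, so

$$\mathbb EU^2=\pi^2m^{1/2}+m(\mathbb ES^2+o(1)).$$

Insert $\mathbb E\Delta^2\ge2\mathbb E(\Delta U)-\mathbb EU^2$ in (11), divide by $m$ and let $m\to\infty$. $\square$

We now deduce that an arbitrarily heavy penalty on the bias can be afforded.

**Lemma 4:** *Let $Q$ be a cube, $a\in B$ and $\lambda,\Lambda,\varepsilon>0$. There is an estimator $T$, based on observations at a Poisson process of intensity $\lambda$ on $Q$, such that for all $h\in\mathcal H(a,Q)$,*

$$\mathbb E_h\Big(T-\int h\Big)^2+\Lambda\Big(\mathbb E_hT-\int h\Big)^2\le(V(a)+\varepsilon)|Q|\lambda^{-q}. \tag{12}$$

**Proof:** By (7) we may take $\lambda=1$. List the observations in random order, so that $D$ takes values in the Polish space $\bigsqcup_{k\ge0}(\overline Q\times\mathbb R)^k$. Let $\mathcal T$ be the set of bounded continuous functions on this space, and denote the left side of (12) by $r(T,h)$. For $T\in\mathcal T$, it is continuous in $h$ by dominated convergence. It is also convex in $T$.

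Fan's minimax theorem [4] states that $\inf_T\max_\nu\phi=\max_\nu\inf_T\phi$ if $T$ ranges over a convex set, $\nu$ ranges over a compact convex set, and $\phi$ is convex in $T$ and concave and continuous in $\nu$. We apply it to $\phi(T,\nu)=\int r(T,h)\,\nu(dh)$, where $\nu$ ranges over the probability measures on $\mathcal H(a,Q)$ with the weak topology. It then suffices to show that every random element $H$ satisfies

$$\inf_{T\in\mathcal T}\mathbb E\,r(T,H)\le V(a)|Q|.$$

With $Y=\int H$, we have

$$\mathbb E\,r(T,H)=\mathbb E(T-Y)^2+\Lambda\,\mathbb E(\mathbb E(T|H)-Y)^2.$$

This is a continuous, coercive, convex quadratic functional on the square integrable functions of $D$, among which $\mathcal T$ is dense. So the infimum equals the value at the $L^2$ minimizer, which we again call $T$.

Put $b=\mathbb E(T|H)-Y$. The first order condition is

$$\mathbb E(T-Y+\Lambda b\mid D)=0.$$

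Taking expectations gives $(1+\Lambda)\mathbb Eb=0$. Hence $\psi=-\Lambda b$ has mean zero, and

$$S:=\mathbb E(\psi|D)=T-\mathbb E(Y|D).$$

It follows that $\mathbb E(T-Y)^2=\rho(H)+\mathbb ES^2$, and that

$$\mathbb E[(Y-\mathbb E(Y|D))\psi]=\mathbb E[(Y-T)\psi]+\mathbb E[S\psi]=\Lambda\mathbb Eb^2+\mathbb ES^2.$$

Now (9) yields

$$V(a)|Q|\ge\rho(H)+\mathbb ES^2+2\Lambda\mathbb Eb^2\ge\mathbb E\,r(T,H).\qquad\square$$

The last lemma connects $\mathcal F$ with the classes $\mathcal H(a,Q)$. We always use a Borel version of $\nabla^sf_0$ with values in $B$.

**Lemma 5:** *Let $f_0\in\mathcal F$ and $\varepsilon>0$, and let $\Phi$ be a bounded Borel function on $\Omega$. There exist*

- *disjoint cubes $Q_1,\dots,Q_J\subset\Omega$, with centers $x_j$ and concentric subcubes $Q_j'$,*
- *smooth functions $0\le\chi_j\le1$, compactly supported in $Q_j$ and equal to $1$ on $Q_j'$,*
- *polynomials $P_j$ with $\nabla^sP_j\equiv a_j:=\nabla^sf_0(x_j)$, and a number $\delta>0$,*

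*such that*

$$\Big|\Omega\setminus\bigcup_jQ_j'\Big|\le\varepsilon,\qquad \sup_{Q_j}\Big|\frac g{g(x_j)}-1\Big|\le\varepsilon,\qquad \sum_j\int_{Q_j}|\Phi-\Phi(x_j)|\le\varepsilon. \tag{13}$$

*Moreover, for every $f\in\mathcal F$ with $\|f-f_0\|_{s-1}\le\delta$, the functions $u_j=\chi_j(f-P_j)$ satisfy*

$$\|u_j\|_{s-1}\le\varepsilon M,\qquad |\nabla^su_j-\chi_j(\nabla^sf-a_j)|\le\varepsilon\quad\text{a.e.} \tag{14}$$

**Proof:** Fix a smooth $0\le\chi\le1$, compactly supported in $Q_0=(-\frac12,\frac12)^d$, that equals $1$ on a concentric cube of volume at least $1-\varepsilon/(2|\Omega|)$.

Let $x$ be a Lebesgue point of both $\nabla^sf_0$ and $\Phi$. Let $P$ be the polynomial with $\nabla^sP\equiv\nabla^sf_0(x)$ whose derivatives of order less than $s$ agree with those of $f_0$ at $x$. For small $r$ consider

$$v_r(y)=r^{-s}(f_0-P)(x+ry),\qquad y\in Q_0.$$

The derivatives of $v_r$ of order less than $s$ vanish at $0$. Also $|\nabla^sv_r|\le2$, and $\nabla^sv_r\to0$ in $L^1$ as $r\to0$. So the $v_r$ are relatively compact for $\|\cdot\|_{s-1}$, and every limit point as $r\to0$ is zero. Hence

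$$\sup_{x+rQ_0}|\partial^\alpha(f_0-P)|=o(r^{s-|\alpha|}),\qquad|\alpha|<s.$$

The derivatives of order $k$ of $\chi((\cdot-x)/r)$ are $O(r^{-k})$. By Leibniz's rule, (14) therefore holds on the cube $x+rQ_0$ for $f=f_0$, with $\varepsilon/2$ in place of $\varepsilon$, once $r$ is small. For small $r$ the closure of this cube also lies in $\Omega$, the condition on $g$ holds, and the average of $|\Phi-\Phi(x)|$ over the cube is at most $\varepsilon/|\Omega|$.

By Vitali's covering theorem, finitely many disjoint cubes of this kind cover $\Omega$ up to volume $\varepsilon/2$. This gives (13). Both left sides in (14) involve only derivatives of $f$ of order less than $s$. As there are finitely many cubes, (14) holds for all $f$ close enough to $f_0$ in $\|\cdot\|_{s-1}$. $\square$

**Proof of Theorem 2:** Since $0\in\mathcal F$, Lemma 2 gives $0<\Sigma<\infty$. We regard the sample as the beginning of an infinite independent sequence.

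*Upper bound.* Fix $\gamma,\varepsilon\in(0,\frac15)$. For each $f_0\in\mathcal F$, apply Lemma 5 with

$$\Phi=V\big(\nabla^sf_0/(1+\varepsilon)\big)\,g^{-q},$$

and call the resulting radius $\delta(f_0)$. By compactness, finitely many of the open balls with center $f_0$ and radius $\delta(f_0)/2$ cover $\mathcal F$. This cover does not depend on $n$.

Let $N$ be an independent Poisson variable with mean $(1-\gamma)n$. Then $X_1,\dots,X_N$ form a Poisson process of intensity $(1-\gamma)ng$. By random marking we extract four independent Poisson processes from it: $\eta_0,\eta_1,\eta_2$, each of intensity $\gamma n\min g$, and $\eta_3$, of intensity $(1-4\gamma)ng$.

Compute $\hat f$ from $\eta_0$ as in Lemma 1(i), and select the first ball of the cover that contains $\hat f$. Let $f_0$ be its center. Then $\|f-f_0\|_{s-1}\le\delta(f_0)$, except on an event whose probability is exponentially small in $n$, uniformly in $f\in\mathcal F$. We condition on $\eta_0$, assume this inequality, and use the cubes belonging to $f_0$.

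With $\omega=1-\sum\chi_j$ and $h_j=u_j/(1+\varepsilon)$, we have

$$I(f)=\sum_j\int\chi_jP_j+\int_\Omega\omega f+(1+\varepsilon)\sum_j\int h_j. \tag{15}$$

The first term is known. By Lemma 1(ii) and (13), the second can be estimated from $\eta_1,\eta_2$ with mean squared error at most $C\varepsilon(\gamma n)^{-q}$.

For the third term, (14) shows that $a_j+\nabla^su_j$ is within $\varepsilon$ of $(1-\chi_j)a_j+\chi_j\nabla^sf$, which lies in $B$. Hence

$$h_j\in\mathcal H\big(a_j/(1+\varepsilon),Q_j\big),$$

and $h_j$ can be evaluated wherever $f$ is observed. On $Q_j$, thin $\eta_3$ to the constant intensity $\lambda_j=(1-4\gamma)(1-\varepsilon)ng(x_j)$. Let $T_j$ be the estimator of $\int h_j$ from Lemma 4 with $\Lambda=J$, and let $b_j$ be its bias. The $T_j$ are independent, and $(\sum b_j)^2\le J\sum b_j^2$. By (12) and (13),

$$\begin{aligned}\mathbb E\Big(\sum_j\Big(T_j-\int h_j\Big)\Big)^2&\le\sum_j(\operatorname{Var}T_j+Jb_j^2)\\&\le\sum_j\Big(V\Big(\frac{a_j}{1+\varepsilon}\Big)+\varepsilon\Big)|Q_j|\lambda_j^{-q}\le\frac{\sigma^2(f_0/(1+\varepsilon))+C\varepsilon}{\{(1-4\gamma)(1-\varepsilon)n\}^q}.\end{aligned} \tag{16}$$

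Here $\sigma^2(f_0/(1+\varepsilon))\le\Sigma^2$, because $f_0/(1+\varepsilon)\in\mathcal F$.

Substitute these estimators in (15) and truncate the result to $[-M|\Omega|,M|\Omega|]$, which cannot increase the error. If $N>n$, return $0$ instead, so that only the $n$ given observations are used. The exceptional events have exponentially small probability, and the error on them is bounded. Minkowski's inequality thus gives

$$\limsup_{n\to\infty}(n^qR_n)^{1/2}\le\frac{(1+\varepsilon)(\Sigma^2+C\varepsilon)^{1/2}}{\{(1-4\gamma)(1-\varepsilon)\}^{q/2}}+C\varepsilon^{1/2}\gamma^{-q/2}.$$

Letting first $\varepsilon\downarrow0$ and then $\gamma\downarrow0$, we obtain $\limsup n^qR_n\le\Sigma^2$.

*Lower bound.* Fix $f_0\in\mathcal F$ with $\sigma^2(f_0)>0$, and a small $\varepsilon>0$. Apply Lemma 5 with $\Phi=V(\nabla^sf_0)g^{-q}$ and $f=f_0$. The function $\bar f=f_0-\sum u_j$ equals $P_j$ on $Q_j'$. On $Q_j$, the vector $\nabla^s\bar f$ is within $\varepsilon$ of $(1-\chi_j)\nabla^sf_0+\chi_ja_j\in B$. Hence

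$$|\nabla^s\bar f|\le1+\varepsilon,\qquad\|\bar f\|_{s-1}\le(1+\varepsilon)M.$$

For each $j$, choose $\ell_j$ and a random element $H_j$ of $\mathcal H(a_j,(0,\ell_j)^d)$ with $\rho(H_j)\ge(V(a_j)-\varepsilon)\ell_j^d$. Now put $\lambda_j=(1+\varepsilon)^2ng(x_j)$. Pack $Q_j'$ with $m_j\sim\lambda_j|Q_j'|\ell_j^{-d}$ disjoint cubes of side $\ell_j\lambda_j^{-1/d}$. On these cubes place copies $H_{ji}$ of $H_j$, scaled as in (7), independent of each other and of the design. Define

$$F=\frac1{1+2\varepsilon}\Big(\bar f+\sum_{j,i}H_{ji}\Big).$$

On the cube carrying $H_{ji}$ we have $\nabla^s(\bar f+H_{ji})=a_j+\nabla^sH_{ji}\in B$. Also $\|H_{ji}\|_{s-1}=O(n^{-1/d})$ uniformly. So for large $n$, every realization satisfies $F\in\mathcal F$ and $\|F-f_0\|_{s-1}\le4\varepsilon M$. Near $\partial\Omega$ the function $F$ is not random, so boundary values carry no information.

Let $N$ now be Poisson with mean $(1+\varepsilon)n$. By (13), we can add independent points to $X_1,\dots,X_N$ to obtain a Poisson process with intensity $\lambda_j$ on each $Q_j$. Let $\mathcal G$ be generated by all design variables and by the values of $F$ on this process. Any estimator $T_n$ agrees with a $\mathcal G$-measurable variable on $\{N\ge n\}$, an event whose probability tends to one.

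Given $\mathcal G$, the integrals $\int H_{ji}$ are independent and uniformly $O(n^{-1-s/d})$. Their conditional variances are $\lambda_j^{-2-2s/d}v_{ji}$, where for each $j$ the $v_{ji}$ are independent copies of a bounded variable with mean $\rho(H_j)$. The law of large numbers gives

$$n^q\operatorname{Var}(I(F)|\mathcal G)\xrightarrow{p}\tau^2:=\frac1{(1+2\varepsilon)^2(1+\varepsilon)^{2q}}\sum_j\frac{|Q_j'|\,\rho(H_j)}{g(x_j)^q\,\ell_j^d}.$$

By (13), $\tau^2\ge\sigma^2(f_0)-C\varepsilon$, which is positive for small $\varepsilon$.

After multiplication by $n^{q/2}$, the summands $\int H_{ji}$ are uniformly $O(n^{-1/2})$. By the Berry–Esseen inequality, the conditional law of $n^{q/2}(I(F)-\mathbb E(I(F)|\mathcal G))$ is therefore at Kolmogorov distance $o_p(1)$ from the law of $\tau Z$. Among intervals of length $2t$, the centered one has the largest probability under this normal law. Consequently, for every sequence $T_n$,

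$$\liminf_{n\to\infty}\mathbb P\big(n^{q/2}|T_n-I(F)|>t\big)\ge\mathbb P(\tau|Z|>t),\qquad t>0. \tag{17}$$

Multiplying by $2t$, integrating and using Fatou's lemma, we get

$$\liminf_{n\to\infty}n^q\,\mathbb E(T_n-I(F))^2\ge\tau^2. \tag{18}$$

A supremum over $\mathcal F$ is at least the average over $F$. Let $\varepsilon\downarrow0$ and take the supremum over $f_0$. Then (17) gives (b), and (18) together with the upper bound gives (a).

*Proof of (c).* Clearly $\Sigma^2\le\kappa_{s,d}^2\int g^{-q}$. Since $V$ is even, equality follows if for every $a\in B$ some $f\in\mathcal F$ has $\nabla^sf\in\{a,-a\}$ a.e.

Let $\varphi$ be a periodic function on $\mathbb R$ with $\varphi^{(s)}(x)=\operatorname{sign}(\sin x)$, and let $L$ be large. If $d=1$, take $f(x)=aL^{-s}\varphi(Lx)$. If $s=1$, take $f(x)=L^{-1}\varphi(L\,a\cdot x)$. In the third case, let $x_0$ be the center of the $\ell^1$-ball and take

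$$f(x)=\sum_{|\alpha|=s}a_\alpha\frac{(x-x_0)^\alpha}{\alpha!}.$$

By the multinomial theorem, its derivatives of order $s-k$ are bounded on $\Omega$ by $r^k/k!$, so $f\in\mathcal F$.

*Proof of (d).* The lower bound is trivial if $\sigma^2(f_0)=0$. Otherwise it follows from (18), because $\|F-f_0\|_{s-1}\le4\varepsilon M$. For the upper bound, take $\delta\le\delta(f_0)$ and use the estimator built on (15) with the cubes of $f_0$, omitting the selection step. In (16), $\sigma^2(f_0/(1+\varepsilon))\to\sigma^2(f_0)$ as $\varepsilon\downarrow0$, by Lemma 2 and dominated convergence. Letting $\delta$, $\varepsilon$ and $\gamma$ tend to zero, in this order, completes the proof. $\square$
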